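# THE COST OF INEQUALITY CONSTRAINTS IN SECOND ORDER METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without constraints, $O(\varepsilon^{-3/2})$ linear systems suffice to find an $\varepsilon$-stationary point of a nonconvex function with Lipschitz Hessian. We show that nonnegativity constraints destroy this rate, even for quadratic objectives. An algorithm which learns about the Hessian by solving linear systems and computing directions of least curvature needs order $\varepsilon^{-2}$ such operations to bring the projected gradient below $\varepsilon$. This is the cost of gradient projection.

The bound holds for randomized algorithms when the operations have worst case errors of any relative size $\beta>0$. For deterministic algorithms it holds even if the linear systems are solved exactly. The dimension is polynomial in $1/\varepsilon$, $1/\beta$ and the number of times the Hessian occurs in an operation. Conversely, for linear constraints of which $p$ are inequalities, $O(p+\sqrt{p+1}\,\varepsilon^{-3/2})$ exact linear systems suffice, if explicit subproblems in $p$ variables are not counted.

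## 1. Introduction

It is an old aim of nonlinear programming to treat inequalities at the price of equalities. Mukai and Polak [9] pursued it by means of squared slack variables, after showing that these preserve the points which satisfy second order necessary conditions (see also Ding and Wright [6]). An iteration of their method consists of a linear system, an eigenvector computation and a line search, with no inner minimization.

Complexity theory makes it possible to ask what any method of this kind can achieve. For unconstrained problems, second order methods reduce the number of iterations from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-3/2})$ (Nesterov and Polyak [11]), which is optimal (Carmon et al. [3]). The theory extends to regular equality constraints (see [1], [5]). It also extends to convex constraints, provided each iteration may minimize a cubic model over the feasible set (Cartis, Gould and Toint [4]). For bounds on the variables, Haeser, Liu and Ye [8], O'Neill and Wright [12], and Xie and Wright [15] obtain the exponent $3/2$ without such subproblems. However, they use weaker termination tests, in which gradient components are scaled by the distance to the boundary.

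In this paper we show that, under the usual projected gradient test, linear algebra alone cannot improve the exponent $2$ uniformly in the dimension. The closest earlier result is [16], where first order methods are shown to need order $\varepsilon^{-2}$ evaluations for a quadratic objective on a known polytope. Such a bound does not limit Newton steps, since one linear system solves an unconstrained quadratic problem. We allow linear systems and eigenvector problems assembled from the Hessian and arbitrary known matrices. Theorem 1 gives the lower bound for randomized algorithms in finite precision, and for deterministic algorithms with exact linear systems. Theorem 2 shows that the exponent $3/2$ survives when the constraints are linear and the inequalities are few.

The lower bound rests on three devices:

(i) a chain of hidden random vectors, in the tradition of [10], [14], [3];

(ii) links which are entered through a vector $\zeta$ and left through its absolute value $|\zeta|$, a transition which the constraints perform and a linear system cannot;

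(iii) decoy links, which stand in for the hidden part of the chain in every eigenvector problem.

## 2. Linear Algebra as an Oracle

Consider the quadratic program

$$\min\{f(w)\mid w\ge 0\},\qquad f(w)=\langle b,w-w_0\rangle+\tfrac12\langle w-w_0,H(w-w_0)\rangle, \tag{1}$$

where $w\in\mathbb R^N$, $w_0\ge0$ and $H$ is symmetric. Norms are Euclidean or spectral, and $A^+$ is the pseudoinverse of $A$. We denote by $\mathcal Q(L,\Delta)$ the class of problems (1) with $\|H\|\le L$ and $f\ge-\Delta$ on the feasible set.

**Definition 1:** A point $w$, feasible or not, is an *$\varepsilon$-Kuhn-Tucker point* if

$$R(w)\triangleq L\,\big\|w-\big(w-\nabla f(w)/L\big)_+\big\|\le\varepsilon. \tag{2}$$

¤

For feasible $w$, the residual $R(w)$ is at most the distance from $-\nabla f(w)$ to the normal cone. Our lower bound therefore applies to that measure as well.

An algorithm is given $b,w_0,L,\Delta$ and may compute without restriction. It learns about $H$ only through the following operations.

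**Definition 2:** A *query of order $r$* is of one of three types. In each, $l=1,\dots,r$, and the algorithm chooses all the data, of any compatible sizes. Let $\beta\ge0$.

(L) *Linear system.* The data are a square matrix $D$, matrices $A_l,B_l$ and a vector $v$. Put $K(H)=D+\sum_l A_lHB_l$. A *$\beta$-accurate answer* is a pair $(d,t)\ne0$ such that

$$K(\tilde H)d=tv\quad\text{for some symmetric }\tilde H\text{ with }\|\tilde H-H\|\le\beta L. \tag{3}$$

(E) *Eigenvector.* The data are a symmetric matrix $D$, matrices $B_l$ and signs $\sigma_l=\pm1$. Put $K(H)=D+\sum_l\sigma_lB_l^THB_l$, and let $B$ be the matrix obtained by stacking the $B_l$. A *$\beta$-accurate answer* is a unit vector $d$ and a number $\theta$ such that

$$|\langle d,K(H)d\rangle-\theta|\le\beta L\|Bd\|^2,\qquad K(H)+\beta L\,B^TB\succeq\theta I. \tag{4}$$

(B) *Bit.* The algorithm asks any yes-or-no question about $H$, and receives the true answer. ¤

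Answers with $\beta=0$ are called *exact*. An exact answer to (L) is the solution of the system up to scale or, for a singular system, possibly a null vector. An exact answer to (E) is the least eigenvalue and an eigenvector for it.

A product $Hv$ is a query of type (L) and order one, and it yields the value and gradient of $f$ at a point. The Newton systems of active set, barrier and slack variable formulations also have order one. The Krylov sequence $v,Hv,\dots,H^rv$ solves a block triangular system, so it is a single query of order $r$.

The method of [9] is covered too. Let $\Pi$ be the projector onto the row space of the Jacobian of the slack equations, and let $\bar H=\mathrm{diag}(H,0)$. By formulas (17) and (31) of [9], the matrix used there is $(I-\Pi)\bar H(I-\Pi)-\Pi\bar H\Pi$, plus terms which are known once $\nabla f$ is. Hence the direction finding problem is of type (E), the determinant test is of type (B), and the Newton step is of type (L). An iteration takes a bounded number of queries of order two.

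Our benchmark is the following standard estimate for gradient projection.

**Proposition 1:** If $\beta\le\varepsilon^2/(32L\Delta)$, then $1+11L\Delta/\varepsilon^2$ products with $\beta$-accurate answers suffice to find an $\varepsilon$-Kuhn-Tucker point of any problem in $\mathcal Q(L,\Delta)$.

**Proof:** Start at $w_0$. Given a computed gradient $g$ at $w$, let $\delta=(w-g/L)_+-w$. Suppose the error in $g$ is at most $\varepsilon/4$. If $L\|\delta\|\le3\varepsilon/4$, then $R(w)\le\varepsilon$ and we stop. Otherwise the step $\delta$ decreases $f$ by at least
$$\tfrac L2\|\delta\|^2-\tfrac\varepsilon4\|\delta\|\ge\tfrac\varepsilon8\|\delta\|\ge\tfrac{3\varepsilon^2}{32L}.$$
By induction $\|w-w_0\|\le8\Delta/\varepsilon$, so the error $\beta L\|w-w_0\|$ is indeed at most $\varepsilon/4$. ¤

## 3. A Chain of Hidden Vectors

Let $n=sq$, and divide the coordinates of $\mathbb R^n$ into $s$ groups of $q$ coordinates. Put $u=(2s)^{-1/2}$. A *pattern* is a vector which has, in every group, one entry $u$, one entry $-u$, and zeros elsewhere. Absolute values are taken componentwise. If $\zeta$ is a pattern, then $\zeta$ and $|\zeta|$ are orthogonal unit vectors.

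Let $T\ge1$. Take patterns $\zeta_0,\dots,\zeta_{T+1}$ and $\xi_k,\xi_k'$, $k=1,\dots,T$; there are at most $5T$ of them. Write $a_k=|\zeta_k|$ and $v\odot v'=vv'^T+v'v^T$, and define

$$S=4\sum_{k=1}^{T+1}a_{k-1}\odot\zeta_k+4\sum_{k=1}^{T}\xi_k\odot\xi_k'. \tag{5}$$

The terms of the first sum are the *links*, and those of the second are the *decoys*. If the patterns have disjoint supports, then the vectors in (5) are orthonormal, so any sum of a subset of the terms has norm at most $4$.

For a symmetric matrix $\tilde S$ and $w=(x,z)\in\mathbb R^{2n}$, let

$$f_{\tilde S}(w)=\tfrac12\|x\|^2+4\|x+z-u\mathbf 1\|^2-\tfrac12\langle x,\tilde Sx\rangle-\langle\zeta_0,x\rangle. \tag{6}$$

This has the form (1) with $w_0=(0,u\mathbf 1)$ and $b=(-\zeta_0,0)$. We first show that an approximate Kuhn-Tucker point must reveal the last pattern of the chain.

**Lemma 1:** Suppose that the patterns have disjoint supports and that $\|\tilde S-S\|\le1/(500\sqrt T)$. Then $f_{\tilde S}$ defines a problem in $\mathcal Q(22,21T)$. Moreover, if $R(x,z)\le1/300$, with $L=22$, then

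$$\langle\zeta_{T+1},x\rangle>\|x\|/(11\sqrt T). \tag{7}$$

**Proof:** The Hessian of the first two terms of (6) has its eigenvalues in $[1/3,17]$. Hence $\|H\|\le22$.

Let $x,z\ge0$ and $x'=(x-u\mathbf 1)_+$. The second term of (6) is at least $4\|x'\|^2$. The restriction of $x$ to the union of the supports has norm at most $\sqrt{5T}+\|x'\|$, so that
$$\tfrac12\langle x,\tilde Sx\rangle\le20T+4\|x'\|^2+\tfrac14\|x\|^2 .$$
Since $\langle\zeta_0,x\rangle\le1+\frac14\|x\|^2$, we obtain $f_{\tilde S}\ge-21T$.

Now suppose that $R(w)\le1/300$. Replace the last two terms of (6) by their linearization at $w$. This gives a strongly convex function with the same gradient at $w$. Its gradient projection map, with step $1/22$, is a contraction of modulus $1-1/66$. Its minimizer over the orthant therefore lies within $3R(w)\le1/100$ of $w$. The $x$ part of that minimizer is $u\psi((\tilde Sx+\zeta_0)/u)$, where
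$$\psi(t)=\min\{t_+,(t_++8)/9\}$$
acts componentwise. The function $\psi$ is nonnegative, nondecreasing and $1$-Lipschitz. Putting $\bar x=u\psi((Sx+\zeta_0)/u)$, we get
$$\|x-\bar x\|\le\frac1{100}+\frac{\|x\|}{500\sqrt T},\qquad\|\bar x\|\le\sqrt{5T}+\frac{4\|x\|+1}9 .$$
It follows that $\|x\|\le5\sqrt T$ and $\|x-\bar x\|\le0.02$.

On the support of $\zeta_k$ we have $Sx+\zeta_0=\alpha_k\zeta_k+\alpha_k'a_k$. Here $\alpha_0=1$, $\alpha'_{T+1}=0$, and otherwise $\alpha_k=4\langle a_{k-1},x\rangle$ and $\alpha_k'=4\langle\zeta_{k+1},x\rangle$. Consequently,

$$\langle a_k,\bar x\rangle=\frac{\psi(\alpha_k'+\alpha_k)+\psi(\alpha_k'-\alpha_k)}2,\qquad
\langle\zeta_k,\bar x\rangle=\frac{\psi(\alpha_k'+\alpha_k)-\psi(\alpha_k'-\alpha_k)}2. \tag{8}$$

Since $\bar x\ge0$, every $\alpha_k$ is at least $-0.08$. By (8), $\langle\zeta_k,\bar x\rangle\ge-0.08$, and so every $\alpha_k'$ is at least $-0.4$.

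If $\alpha_k\ge1$ and $k\le T$, then (8) gives $\langle a_k,\bar x\rangle\ge\psi(0.6)/2=0.3$, whence $\alpha_{k+1}\ge4(0.28)>1$. By induction, $\alpha_{T+1}\ge1$. Finally, (8) gives $\langle\zeta_{T+1},x\rangle\ge0.48>5/11$, which proves (7). ¤

From now on $\zeta_0$ is fixed, and the other patterns are drawn independently and uniformly. The next lemma says that fixed linear and quadratic forms cannot tell a random pattern from its absolute value.

**Lemma 2:** There is an absolute constant $C_0$ with the following property. Let $0<\tau\le1$ and $s,q\ge C_0/\tau^2$. Let $\zeta$ be a random pattern and $a=|\zeta|$. For any fixed vector $v$ and $n\times n$ matrix $\Gamma$, each of the inequalities

$$|\langle v,\zeta\rangle|\le\tau\|v\|,\qquad|\langle v,a\rangle|\le\tau\|v\|, \tag{9}$$

$$|\langle\zeta,\Gamma\zeta\rangle-\mathrm{tr}\,\Gamma/n|\le\tau\|\Gamma\|,\qquad|\langle a,\Gamma a\rangle-\mathrm{tr}\,\Gamma/n|\le\tau\|\Gamma\| \tag{10}$$

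fails with probability at most $4\exp(-s\tau^2/C_0)$. For the first inequality in (9), this remains true conditionally on $a$.

**Proof:** The inner products in (9) are sums of independent terms, one per group. The term of group $g$ is bounded by $\|v_g\|/\sqrt s$, where $v_g$ is the part of $v$ in that group. Given $a$, the terms of $\langle v,\zeta\rangle$ are independent and symmetric. Also, $\|\mathbb Ea\|=\sqrt{2/q}$. Hence Hoeffding's inequality gives (9).

For (10), we may symmetrize, shift and scale $\Gamma$ so that $0\preceq\Gamma\preceq I$. Let $\Pi_0$ be the projector onto the vectors which are constant on each group. Then
$$\mathbb E\zeta\zeta^T=\frac{I-\Pi_0}{s(q-1)},\qquad\mathbb Eaa^T=\Big(1-\frac2q\Big)\mathbb E\zeta\zeta^T+(\mathbb Ea)(\mathbb Ea)^T.$$
Thus both quadratic forms have mean within $6/q$ of $\mathrm{tr}\,\Gamma/n$.

We use the following consequence of Talagrand's convex distance inequality [13]. A convex $1$-Lipschitz function of independent vector blocks, each ranging over a set of diameter at most $\delta$, deviates from its median by $t$ or more with probability at most $4\exp(-t^2/4\delta^2)$. Apply this with $\delta=2/\sqrt s$ to $\|\Gamma^{1/2}\zeta\|$ and $\|\Gamma^{1/2}a\|$, which lie in $[0,1]$. Each square is within $2t+O(1/\sqrt s)$ of its mean, except with probability $4\exp(-st^2/16)$. Taking $t=\tau/4$ gives (10). ¤

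## 4. The Lower Bound

Fix $r\ge1$ and $\beta\in(0,1]$, and set

$$\tau=10^{-8}\frac{\beta^4}{rT^2},\qquad s=\Big\lceil\frac{C_1rT}{\tau^2}\Big\rceil,\qquad q=500\,sT^2, \tag{11}$$

where $C_1$ is a large absolute constant.

The Hessian of $f_S$ is a known matrix minus $\mathrm{diag}(S,0)$. A query about it is therefore a query of the same type and order about $S$, with each $B_l$ replaced by its first $n$ rows. Accordingly, we write $K(S)$. It suffices to verify (3) and (4) for these reduced queries.

Consider a deterministic algorithm which makes $T$ queries, and prescribe in advance the replies to its queries of type (B). We shall answer the other queries so that the $k$th answer depends only on
$$\mathcal F_k=(\zeta_j,\xi_j,\xi_j')_{j\le k}.$$
The $k$th query then depends only on $\mathcal F_{k-1}$, and the output only on $\mathcal F_T$.

The proofs below invoke $O(r^2T^3)$ inequalities of the form (9) or (10). In each, $v$ or $\Gamma$ can be fixed by conditioning, so Lemma 2 applies. We call the patterns *typical* if all these inequalities hold and the supports are disjoint.

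We begin with the linear systems.

**Proposition 2:** The queries of type (L) can be answered, with the $k$th answer depending only on $\mathcal F_k$, so that all the answers are exact for one symmetric matrix $\tilde S$. For typical patterns,

$$\|\tilde S-S\|\le\beta/(500\sqrt T). \tag{12}$$

**Proof:** We construct matrices $S_k$, subspaces $U_k$ and vectors $\tilde a_k\perp U_k$, starting from $S_0=0$, $U_0=\{0\}$, $\tilde a_0=a_0$.

At step $k$, let $\tilde\xi_k,\tilde\xi_k'$ be the projections of $\xi_k,\xi_k'$ onto $U_{k-1}^\perp$, and put $S'=S_{k-1}+4\,\tilde\xi_k\odot\tilde\xi_k'$. Below we choose subspaces $U_{k-1}\subset F\subset F'$. We let $\tilde a_k$ be the projection of $a_k$ onto $F^\perp$, let $\tilde\zeta_k$ be the projection of $\zeta_k$ onto $F'^\perp$, and set
$$S_k=S'+4\,\tilde a_{k-1}\odot\tilde\zeta_k.$$
If the $k$th query is not of type (L), we take $F=F'=U_k=U_{k-1}$.

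Suppose that it is of type (L). Write $e=(d,t)$, let $B_le$ mean $B_ld$, and put
$$\hat K=[\,K(S'),\,-v\,],\qquad C_{lj}=B_l\hat K^+A_j .$$
Choose a subspace $\mathcal K\subset\ker\hat K$ of dimension $\min\{\dim\ker\hat K,\,r+1\}$. Define, in turn,

$$F=U_{k-1}+\sum_lB_l\mathcal K+\mathrm{span}_{l,j}\{C_{lj}\tilde a_{k-1}\},\qquad F'=F+\mathrm{span}_{l,j}\{C_{lj}^T\tilde a_k\}. \tag{13}$$

An exact answer for $S_k$ is a nonzero solution of

$$\hat Ke+4\sum_jA_j(\tilde a_{k-1}\odot\tilde\zeta_k)B_je=0. \tag{14}$$

We claim that there is one with $B_le\perp\tilde a_k$ for all $l$.

If $\dim\mathcal K=r+1$, take a nonzero $e\in\mathcal K$ with $B_je\perp\tilde a_{k-1}$ for all $j$. Each $B_je$ lies in $F$, and so is orthogonal to $\tilde\zeta_k$ and $\tilde a_k$. This $e$ has the required properties.

Otherwise $\mathcal K=\ker\hat K$. Take any nonzero solution of (14), which has more unknowns than equations. Then $e\in\mathcal K+\hat K^+\hat Ke$, and $\hat Ke$ is a combination of the vectors $A_j\tilde a_{k-1}$ and $A_j\tilde\zeta_k$. Hence $B_le\in F+\mathrm{span}_j\{C_{lj}\tilde\zeta_k\}$. By (13), this space is orthogonal to $\tilde a_k$, and the claim follows.

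We return this $e$ and put $U_k=U_{k-1}+\mathrm{span}_l\{B_le\}$.

After step $T$, let $\tilde\zeta_{T+1}$ be the projection of $\zeta_{T+1}$ onto $U_T^\perp$, and put $\tilde S=S_T+4\,\tilde a_T\odot\tilde\zeta_{T+1}$. Every vector occurring in $\tilde S-S_k$ is orthogonal to $U_k$. Thus all the answers are exact for $\tilde S$.

Finally, the subspaces above have dimension at most $5r^2T$. The space $U_{k-1}$ depends only on $\mathcal F_{k-1}$. The space $F$ does not depend on $\zeta_k$, and $F'$ depends on $\zeta_k$ only through $a_k$. Applying (9) to orthonormal bases, we find that each projection moves its vector by at most $3r\tau\sqrt T$. Since (5) has at most $3T$ terms, $\|\tilde S-S\|\le144\,r\tau T^{3/2}$, which gives (12). ¤

We now turn to eigenvectors. The difficulty is that a distant link might create the direction of least curvature. We show that it can do no better than a fresh decoy. Let $S^{(k)}$ be the sum of the terms of (5) with index at most $k$.

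**Proposition 3:** Suppose that the $k$th query is of type (E). Let $\theta$ be the least eigenvalue of $K(S^{(k)})$, and let $d$ be a unit eigenvector for it, chosen as a function of $\mathcal F_k$. Then, for typical patterns,

$$|\langle d,K(S)d\rangle-\theta|\le\beta\|Bd\|^2,\qquad K(S)+\beta B^TB\succeq\theta I. \tag{15}$$

**Proof:** Each term of $S-S^{(k)}$ contains a pattern independent of $d$. By (9), each changes $\langle d,Kd\rangle$ by at most $8\tau\|Bd\|^2$. Since $24T\tau\le\beta$, the first inequality holds.

For the second, put $\gamma=\beta/4$, $K_0=K(S^{(k-1)})$ and $t_0=\lambda_{\min}(K_0+\gamma B^TB)$. For $t\le t_0$, let
$$A_t=K_0+2\gamma B^TB-tI\succeq\gamma B^TB,\qquad\Gamma_t=BA_t^+B^T .$$
Then $0\preceq\Gamma_t\preceq I/\gamma$, and $\Gamma_t\to0$ as $t\to-\infty$. Because $\ker A_{t_0}\subset\ker B$, the matrix $\Gamma_t$ is continuous on $(-\infty,t_0]$. We denote its $n\times n$ blocks by $\Gamma_t^{lj}$.

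Write $S-S^{(k-1)}=W\Lambda W^T$. The columns $W_i$ of $W$, at most $6T$ in number, come in pairs. The first pair is $(a_{k-1},\zeta_k)$, the second is $(\xi_k,\xi_k')$, and the others belong to the later terms of (5). The matrix $\Lambda$ is block diagonal, with a block $\left(\begin{smallmatrix}0&4\\4&0\end{smallmatrix}\right)$ for each pair. Let $\Lambda'$ be obtained by setting all but the first two blocks to zero, so that $S^{(k)}-S^{(k-1)}=W\Lambda'W^T$. With $J=\mathrm{diag}(\sigma_l)$, define
$$G_t=(I_r\otimes W)^T\Gamma_t(I_r\otimes W),\qquad\nu(G,\Lambda)=\max\big\{0,-\lambda_{\min}\big(G^{1/2}(J\otimes\Lambda)G^{1/2}\big)\big\}.$$
For $c>0$ we have

$$cA_t+B^T(J\otimes W\Lambda W^T)B\succeq0\quad\Longleftrightarrow\quad\nu(G_t,\Lambda)\le c, \tag{16}$$

and likewise for $\Lambda'$. Indeed, both matrices on the left vanish on $\ker A_t$. With $V=(I_r\otimes W)^TB(A_t^+)^{1/2}$, the left side therefore says that $V^T(J\otimes\Lambda)V\succeq-cI$. Since $VV^T=G_t$, this matrix has the same nonzero eigenvalues as $G_t^{1/2}(J\otimes\Lambda)G_t^{1/2}$.

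The entries of $G_t$ are $\langle W_i,\Gamma_t^{lj}W_{i'}\rangle$. Form $\bar G_t$ by replacing them by $0$ if $i\ne i'$, by $\mathrm{tr}\,\Gamma_t^{lj}/n$ if $i=i'>1$, and leaving them unchanged if $i=i'=1$. Then $0\preceq\bar G_t\preceq I/\gamma$, and $\bar G_t$ depends only on $\mathcal F_{k-1}$. After a reordering, $\bar G_t^{1/2}(J\otimes\Lambda)\bar G_t^{1/2}$ has one diagonal block for each pair, and all blocks after the first are equal. Therefore

$$\nu(\bar G_t,\Lambda)=\nu(\bar G_t,\Lambda')\triangleq\phi(t). \tag{17}$$

The function $\phi$ is continuous and tends to $0$ as $t\to-\infty$. If $\phi(t_0)\le1+\gamma/4$, let $t^*=t_0$. Otherwise choose $t^*<t_0$ with $\phi(t^*)=1+\gamma/4$.

Since $t^*$ depends only on $\mathcal F_{k-1}$, Lemma 2 bounds every entry of $G_{t^*}-\bar G_{t^*}$ by $\tau/\gamma$. For the entries which pair a pattern with its own absolute value, we use the conditional form of (9). Thus $\|G_{t^*}-\bar G_{t^*}\|\le6rT\tau/\gamma$. Positive semidefinite matrices satisfy $\|G^{1/2}-\bar G^{1/2}\|\le\|G-\bar G\|^{1/2}$ (see [2, Theorem X.1.1]). By (11), it follows that

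$$|\nu(G_{t^*},\Lambda)-\phi(t^*)|\le10\sqrt{6rT\tau}\,/\gamma\le\gamma/8, \tag{18}$$

and the same holds for $\Lambda'$.

We can now apply (16) with $c=1+\gamma/2$. Dividing by $c$ and using $\|W\Lambda W^T\|\le4$, we obtain
$$A_{t^*}+B^T(J\otimes W\Lambda W^T)B\succeq-2\gamma B^TB,$$
that is, $K(S)+\beta B^TB\succeq t^*I$.

It remains to show that $\theta\le t^*$. If $t^*<t_0$, then (18) gives $\nu(G_{t^*},\Lambda')>1$. By (16), $K(S^{(k)})+2\gamma B^TB-t^*I$ is not positive semidefinite, so $\theta<t^*$. If $t^*=t_0$, let $d_0$ be a unit eigenvector of $K_0+\gamma B^TB$ for $t_0$, chosen as a function of $\mathcal F_{k-1}$. By (9),
$$\theta\le\langle d_0,K(S^{(k)})d_0\rangle\le t_0+(16\tau-\gamma)\|Bd_0\|^2\le t_0 .$$
This proves (15). ¤

Combining these results, we obtain our main theorem.

**Theorem 1:** Let $L,\Delta,\varepsilon>0$, $r\ge1$ and $\beta\in(0,1]$, and suppose that
$$T\triangleq\lfloor10^{-8}L\Delta/\varepsilon^2\rfloor\ge1 .$$
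There is a dimension $N\le C(rT/\beta)^{16}$, with $C$ an absolute constant, in which the following statements hold.

(a) Let a randomized algorithm make at most $T$ queries of order $r$, of types (L), (E) and (B). Then there are a problem in $\mathcal Q(L,\Delta)$ and a rule for giving $\beta$-accurate answers under which the output is an $\varepsilon$-Kuhn-Tucker point with probability at most $1/4$.

(b) Let a deterministic algorithm make at most $T$ queries of order $r$, of types (L) and (E). Then there are a problem in $\mathcal Q(L,\Delta)$ and a sequence of answers, exact for type (L) and $\beta$-accurate for type (E), under which the output is not an $\varepsilon$-Kuhn-Tucker point.

**Proof:** Let $h=6600\,\varepsilon/L$. Replacing $f(w)$ by $300\,\varepsilon h\,f(w/h)$ maps $\mathcal Q(22,21T)$ into $\mathcal Q(L,\Delta)$. It multiplies $R$ by $300\,\varepsilon$ and preserves relative accuracy. We may therefore work with the functions (6) and the tolerance $1/300$. By (11), $N=2sq$ satisfies the stated bound.

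Fix the random choices of the algorithm, if any. Two patterns meet in a given group with probability at most $4/q$. Hence the supports are disjoint except with probability $50sT^2/q=1/10$.

There are at most $2^T$ ways to prescribe the replies of type (B). By Lemma 2, the probability that an invoked inequality fails for at least one of them is $O(2^Tr^2T^3)\exp(-C_1rT/C_0)$. This is below $1/10$ when $C_1$ is large. Thus, with probability at least $4/5$, the patterns are typical for all prescriptions at once.

For each prescription, the output $(x,z)$ does not depend on $\zeta_{T+1}$. For typical patterns, (9) therefore gives
$$|\langle\zeta_{T+1},x\rangle|\le\tau\|x\|\le\|x\|/(11\sqrt T).$$
By Lemma 1 and (12), $R(x,z)>1/300$ both for $f_S$ and for $f_{\tilde S}$.

For (a), take the problem $f_S$ and answer queries of type (B) truthfully. The resulting run coincides with one of the prescribed runs. For typical patterns its answers are $\beta$-accurate, by Propositions 2 and 3. Should a constructed answer fail to be $\beta$-accurate, we give exact answers from that query on. Averaging over the random choices of the algorithm, we find one set of patterns, with disjoint supports, on which it fails with probability at least $4/5$.

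For (b), fix typical patterns and take the problem $f_{\tilde S}$. The answers of type (L) are exact by Proposition 2. By (12) and (15), those of type (E) have error at most $2\beta\le22\beta$ in (4), and so are $\beta$-accurate. ¤

Proposition 1 and Theorem 1 show that, for small $\beta$ and large dimension, the number of queries needed is of exact order $L\Delta/\varepsilon^2$. The order $r$ affects only the dimension. In particular, the bound persists if a Krylov sequence of length polynomial in $1/\varepsilon$ is counted as one operation.

## 5. The Algorithm

The problems of Theorem 1 have many inequalities. We now show that the exponent $3/2$ can be recovered when there are few. Consider

$$\min\{f(x)\mid x\in X\},\qquad X=\{x\mid Gx\le c\}, \tag{19}$$

where $G$ has rank $p$. Linear equalities may be eliminated beforehand by an orthonormal change of variables. Assume that $\nabla^2f$ is Lipschitz on $X$ with constant $M>0$, and that $f(x_0)-\inf_Xf\le\Delta$ for a given $x_0\in X$. Queries may refer to the Hessian at any point, and are answered exactly.

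Let the columns of $Z$ be an orthonormal basis of $\ker G$, and let $y_1,\dots,y_p$ be an orthonormal basis of its orthogonal complement. We eliminate the unconstrained variables at a cost of $p$ linear systems, and reuse the result for as long as possible. The balance between these costs is that of the lazy Hessian method of Doikov, Chayti and Jaggi [7], with $p$ in place of the dimension.

**Algorithm:**

**Parameters:** $\ell=2\sqrt{(p+1)M\varepsilon}$, $\rho=\ell/(8M)$.

**Step 0:** Set $i=0$.

**Step 1:** Set $\bar x=x_i$ and $\hat H=\nabla^2f(\bar x)+\ell I$. For $j=1,\dots,p$, solve $Z^T\hat H(Zv_j+y_j)=0$. Let $P$ have the columns $Zv_j+y_j$.

**Comment:** Each system is a query of type (L) and order one. Including $\hat H(Zv_j+y_j)$ among its unknowns, we also obtain $\hat HP$.

**Step 2:** Set $g=\nabla f(x_i)$ and $m(d)=\langle g,d\rangle+\frac12\langle d,\hat Hd\rangle$. Solve $Z^T\hat HZv=-Z^Tg$, and set $d^0=Zv$.

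**Step 3:** If a system with the current $\hat H$ has returned a null vector $\bar v$ of $Z^T\hat HZ$, set $\bar d=Z\bar v$. If none has, but $\langle g,d^0\rangle>0$ or $\|d^0\|\ge\rho$, set $\bar d=d^0$. In either case set $d_i=\pm\rho\bar d/\|\bar d\|$, with $\langle g,d_i\rangle\le0$, and go to step 5. Otherwise go to step 4.

**Step 4:** Let $d_i$ minimize $m$ over $\{d\in d^0+\mathrm{range}\,P\mid x_i+d\in X,\ \|d\|\le\rho\}$.

**Comment:** This problem has $p$ variables and known data, so it requires no queries.

**Step 5:** Set $x_{i+1}=x_i+d_i$. If $\|d_i\|<\varepsilon/(2\ell)$, stop. Otherwise set $i=i+1$; go to step 1 if $\|x_i-\bar x\|>\rho$, and to step 2 if not. ¤

**Theorem 2:** Under the assumptions of this section, the Algorithm stops at a feasible point where the distance from $-\nabla f$ to the normal cone of $X$ is at most $\varepsilon$. The total number of gradient evaluations and linear systems is at most

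$$p+2+64\sqrt{(p+1)M}\;\Delta\,\varepsilon^{-3/2}. \tag{20}$$

**Proof:** First, every step is feasible and satisfies $m(d_i)\le0$. In step 3, $d_i\in\ker G$. Note that $\langle d^0,\hat Hd^0\rangle=-\langle g,d^0\rangle$. Thus, for a null vector or for $\langle g,d^0\rangle>0$, neither term of $m(d_i)$ is positive. If $\langle g,d^0\rangle\le0$, then $m(td^0)=(t-t^2/2)\langle g,d^0\rangle\le0$ for $0\le t\le1$, and $m$ vanishes along $d^0$ when $\langle g,d^0\rangle=0$. This covers the rest of step 3. It also covers step 4, where $d^0$ is admissible.

The segment from $x_i$ to $x_{i+1}$ lies within $2\rho$ of $\bar x$. On it, $\nabla^2f$ differs from $\nabla^2f(\bar x)$ by at most $\ell/4$. Hence

$$f(x_{i+1})-f(x_i)\le-\tfrac38\ell\|d_i\|^2,\qquad\|\nabla f(x_{i+1})-\nabla m(d_i)\|\le\tfrac54\ell\|d_i\|. \tag{21}$$

Suppose the Algorithm stops. Since $\varepsilon/(2\ell)\le\rho$, the last step comes from step 4, with the norm constraint inactive. So there is a multiplier $\mu\ge0$, supported on the active constraints, with $P^T(\nabla m(d_i)+G^T\mu)=0$. By construction, $Z^T(\nabla m(d_i)+G^T\mu)=0$ as well. The columns of $Z$ and $P$ span the whole space, so $-\nabla m(d_i)$ lies in the normal cone at $x_{i+1}$. The first assertion now follows from (21).

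Finally, put $\Theta=\frac{64}3\sqrt{(p+1)M}\,\Delta\varepsilon^{-3/2}$. By (21), every step but the last decreases $f$ by at least $\frac3{16}\varepsilon\|d_i\|\ge\frac{3}{32}\varepsilon^2/\ell$. There are therefore at most $\Theta$ such steps, and their total length is at most $16\Delta/(3\varepsilon)$. Each return to step 1 requires a length greater than $\rho$, so there are at most $\Theta/(p+1)$ returns. The total cost is at most $2(\Theta+1)+p+\Theta$, which is (20). ¤

## Conclusion

Slack variables remove inequalities from the statement of a problem, but they do not remove their cost. In high dimension, no algorithm covered by Theorem 1 improves on gradient projection by more than a constant factor. Within this model, a better exponent requires few inequalities, a weaker termination test, or an additional operation such as a constrained inner minimization.

Theorem 1 does not cover algorithms which read all the entries of the Hessian, or those which combine randomization with exact arithmetic. We have made no attempt to reduce the exponent in its dimension bound, and we do not know whether the factor $\sqrt{p+1}$ in Theorem 2 is necessary.
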